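\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\nn}[1]{\|#1\|_*}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\title{\textsc{Second Differences and the Minimax Cost of a Conditional-CDF First Step}}
\author{Claude}
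\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants, the minimax risk for the average of any bounded functional of a conditional distribution, given pilot CDFs with $L^p$ error at most $\eps$, where $2\le p\le\infty$. In our model outcomes lie in a cube, densities are bounded above and below, the pilot density lies strictly inside these bounds, covariates are atomless, and no smoothness is imposed. The risk is the sum of the two-point Hellinger modulus and the largest second difference of the functional. No differentiability is required. The proof bounds the effect of arbitrary mixtures by second differences, using flows on expander graphs. For conditional $L$-functionals we evaluate the second difference for every finite weighting measure. Under mean-square error, an $n^{-1/4}$ pilot permits root-$n$ estimation in this model if and only if the quantile weights are Lipschitz. For expected shortfall and trimmed means the exact requirement is $n^{-3/8}$. For conditional rank-rank regression, the risk is at least of order $\eps$, even if the joint CDF is uniformly accurate to that order.
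\end{abstract}

\section{Introduction}

Within-group inequality, conditional tail risk, and conditional intergenerational mobility are averages of functionals of a conditional distribution. They are usually estimated by fitting a conditional CDF with a flexible learner and then correcting for its error. For regression first steps, a familiar rule says that root-mean-square errors of order $n^{-1/4}$ suffice for root-$n$ estimation. We ask what takes the place of this rule when the first step is an entire conditional CDF.

\citet{EG} construct locally robust moments for such parameters by conditionally centering a representer of the first-step derivative. \citet{CLT} give corrections for weighted averages of conditional quantiles, allowing the weights to jump. The inference theory of \citet{EG} assumes that a nonlinear remainder and an interaction remainder are negligible. They point out that differentiability does not deliver these conditions, and they leave primitive rate conditions open. A bound on the remainder of one estimator would be a partial answer, since another estimator might need less. A complete answer has to say what every estimator needs.

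We use the structure-agnostic framework of \citet{BKW}, in which one is given a pilot estimate and a bound on its error. They obtain the minimax rates of several quadratic functionals. \citet{JS} obtain sharp rates for linear functionals of generalized regressions, given pilots for the regression and its representer, under conditions on directional derivatives. \citet{GYCF} study a different model in which the learner's function class is also available. The rates in the first two papers are products and squares of pilot errors. That form cannot be expected here, because functionals of a CDF often fail to be twice differentiable in the norm in which CDFs are learned.

A second literature characterizes minimax risks without derivatives. For linear functionals on convex models, the risk is governed by a two-point modulus \citep{DL,JN,PW}. For separable nonlinear functionals, \citet{PW} obtain a modulus over pairs of mixing distributions. Evaluating it is an optimization over mixtures with arbitrarily many atoms, which in our setting are themselves distribution functions. We show that for CDF pilots it is enough to compare two atoms with their midpoint.

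Our results concern outcomes in a cube, densities bounded above and below, atomless covariates, and $L^p$ pilot errors with $2\le p\le\infty$. There are three contributions. First, for the average of \emph{any} bounded functional,
\[
\text{minimax risk}\ \asymp\ \text{two-point Hellinger modulus}\ +\ \text{largest second difference},
\]
with constants that do not depend on the functional, the sample size, the pilot error, or the covariate space. The first term is the Donoho--Liu modulus. The second is the whole cost of nonlinearity. A moment of the conditionally centered form attains the bound, even when no influence function exists.

Second, we evaluate the second difference for every conditional $L$-functional. It is equivalent to a Peetre $K$-functional of the quantile weights. This gives a necessary and sufficient pilot rate for root-$n$ estimation, together with an explicit estimator that uses no density estimate. With mean-square error, the $n^{-1/4}$ rule is valid exactly for Lipschitz weights. Expected shortfall has a bounded CDF representer and nevertheless requires $n^{-3/8}$. For integrable weights we also give a primitive condition for asymptotic normality.

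Third, for conditional rank-rank regression, CDF accuracy alone allows no reduction in the order of the plug-in bias. This remains true if the joint CDF and both conditional-measure representers are as accurate as the marginal CDFs.

The main step is a stability theorem: a function with small second differences on our model is nearly affine there. On general convex bodies such a statement loses a factor logarithmic in the dimension \citep{BK}, and our model is infinite-dimensional. \citet{KR} proved stability for $L^\infty$ using concentrator graphs, and we take the use of expanding graphs from them. Their theorem essentially covers the case $p=\infty$. For finite $p$ one must control a density in $L^\infty$ and its primitive in $L^p$ at the same time. We do so through a Poincar\'e inequality for the dual functional. The restriction on the norm matters, since the risk formula is false for $p=1$.

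Section~\ref{sec:setting} describes the model. Section~\ref{sec:risk} states the general results, Section~\ref{sec:app} treats the examples, and Section~\ref{sec:asy} gives the limit theory. The Appendix contains the proofs.

\section{Setting and Motivating Examples}\label{sec:setting}

We observe $n$ independent copies of $W=(Y,X)$. The outcome $Y$ lies in $[0,1]^m$, and $X$ lies in a standard Borel space $\mathcal X$ carrying a given atomless probability measure $\mu$. Let $\gamma(y,x)$ be the conditional CDF of $Y$ given $X=x$, and let $\gamma_s$ be its $s$th marginal. Norms $\|\cdot\|_p$ refer to Lebesgue measure in the outcome and to $\mu$ in the covariate. A pilot $\hg$, computed from other data, is treated as fixed.

\begin{assumption}[Pilot]\label{ass}
The constants satisfy $1\le b<B<\infty$, $2\le p\le\infty$, and $\eps=(\eps_1,\ldots,\eps_m)\in(0,1]^m$. The pilot $\hg$ has a conditional density $\widehat f$ with values in $[1/b,b]$.
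\end{assumption}

Let $\cG(\eps)$ consist of the conditional CDFs that have a density with values in $[1/B,B]$ and satisfy
\[
\|\gamma_s-\hg_s\|_p\le\eps_s,\qquad s=1,\ldots,m.
\]
Let $\mathcal P(\eps)$ consist of the laws of $W$ with $\gamma\in\cG(\eps)$ and $dP_X/d\mu\in[1/B,B]$. Only the marginals of the pilot enter these definitions, and the choice $\eps_s=1$ leaves the $s$th marginal unrestricted. For $p=2$ the error is equivalent to the mean-square CDF error of \citet{EG}, and its square is equivalent to the excess continuous ranked probability score.

The target is
\[
\theta(P)=\E_P\big[T(X,\gamma(\cdot,X))\big].
\]
Here $T$ is any known bounded function for which $x\mapsto T(x,\gamma(\cdot,x))$ is measurable whenever $\gamma$ has a density in $[1/B,B]$. We write $\theta_\mu(\gamma)$ for the value of the target when $P_X=\mu$. The minimax risk is
\[
R_n(\eps)=\inf_{\widehat\theta}\ \sup_{P\in\mathcal P(\eps)}\E_P|\widehat\theta-\theta(P)|,
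\]
where the infimum is over all estimators. Unless stated otherwise, $c$, $C$, and the constants in $\lesssim$ and $\asymp$ are positive and depend only on $(m,p,b,B)$.

\begin{remark}[Learners without densities]
Suppose $m=1$ and the true density lies in $[1/b,b]$. The output of any learner can be replaced, at each $x$, by a nearest CDF with density in that range. This at most doubles its error, so the upper bounds apply to learners that return step functions. The lower bounds describe what follows from an error guarantee. Further information, such as smoothness in $x$, can permit faster rates.
\end{remark}

The following examples are drawn from \citet{EG}.

\begin{example}[Control functions]
Let $Y_1$ be an endogenous regressor, $Y_2$ a response, and $X$ an instrument. A bounded moment in the control variable $\gamma_1(Y_1,X)$ corresponds to
$T(x,F)=\int\varrho(x,y,F_1(y_1))\,F(dy)$.
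If only the first stage has been learned, then $\eps_2=1$.
\end{example}

\begin{example}[Conditional rank-rank regression]\label{ex:rank}
Let $Y_1$ and $Y_2$ be the incomes of a child and a parent. The conditional rank-rank slope of \citet{CRRR} corresponds to
$T(F)=12\int F_1(y_1)F_2(y_2)\,F(dy)-3$.
\end{example}

\begin{example}[Conditional $L$-functionals]\label{ex:L}
Let $m=1$, and let $K$ be a finite signed measure on $(0,1)$ with total variation $\|K\|$. Since $F^{-1}(s)=\int_0^1\ind\{F(y)<s\}\,dy$,
\[
T(F):=\int F^{-1}(s)\,K(ds)=\int_0^1\Phi(F(y))\,dy,\qquad \Phi(u):=K((u,1)).
\]
Point masses give quantiles. Step densities give expected shortfall and trimmed means. Polynomial densities give Gini welfare and $L$-moments.
\end{example}

\section{The Minimax Risk}\label{sec:risk}

\subsection{Two moduli}

Define the Hellinger modulus and the second difference by
\begin{align*}
\omega_n(\eps)&=\sup\Big\{|\theta(P)-\theta(P')|:\ P,P'\in\mathcal P(\eps),\ \int(\sqrt{dP}-\sqrt{dP'})^2\le\frac1n\Big\},\\
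\Delta(\eps)&=\sup_{\gamma^1,\gamma^2\in\cG(\eps)}
\Big|\frac{\theta_\mu(\gamma^1)+\theta_\mu(\gamma^2)}2-\theta_\mu\Big(\frac{\gamma^1+\gamma^2}2\Big)\Big|.
\end{align*}

\begin{theorem}[Minimax risk]\label{thm:main}
Under Assumption~\ref{ass}, for every bounded $T$ as above and every $n\ge1$,
\[
\max\Big\{\frac{\omega_n(\eps)}{16},\frac{\Delta(\eps)}2\Big\}\le R_n(\eps)\le C\{\omega_n(\eps)+\Delta(\eps)\}.
\]
For some square-integrable $\alpha$, depending only on $T$, $n$, and the model, the upper bound is attained by
\begin{equation}\label{eq:est}
\widehat\theta=\frac1n\sum_{i=1}^n\Big\{T(X_i,\hg(\cdot,X_i))+\alpha(Y_i,X_i)-\int\alpha(y,X_i)\,\hg(dy,X_i)\Big\}.
\end{equation}
\end{theorem}

Suppose that $\omega_n(\eps_n)=O(n^{-1/2})$, as holds whenever $T$ is Lipschitz in total variation uniformly in $x$. Then root-$n$ estimation is possible if and only if $\Delta(\eps_n)=O(n^{-1/2})$. Checking this condition involves the target at only three distributions at a time. The function $\alpha$ is obtained by convex separation and need not be a derivative of $T$. We give an explicit choice for $L$-functionals below.

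\subsection{From midpoints to mixtures}

Atomless covariates allow several conditional laws to be interleaved so finely that the sample cannot distinguish the result from their average. The next lemma is a form of the mixture arguments of \citet{BKW} and \citet{JS}.

\begin{lemma}[Mixtures]\label{lem:mix}
Let $\gamma^1,\ldots,\gamma^N$ have densities in $[1/B,B]$ and average $\bar\gamma$. Suppose that $N^{-1}\sum_k\|\gamma^k_s-\hg_s\|_p^p\le\eps_s^p$ for every $s$, or, if $p=\infty$, that every $\gamma^k$ belongs to $\cG(\eps)$. Then, for every $n$,
\[
R_n(\eps)\ge\frac12\Big|\frac1N\sum_{k=1}^N\theta_\mu(\gamma^k)-\theta_\mu(\bar\gamma)\Big|.
\]
This also holds for $1\le p<2$.
\end{lemma}

Theorem~\ref{thm:main} can therefore hold only if large $N$ gives no better lower bound than $N=2$. Repeated use of midpoints bounds the gap by a multiple of $\Delta(\eps)\log N$. The following theorem removes the logarithm.

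\begin{theorem}[Stability]\label{thm:stab}
Under Assumption~\ref{ass}, for every $N$ and all $\gamma^1,\ldots,\gamma^N\in\cG(\eps)$,
\[
\Big|\frac1N\sum_{k=1}^N\theta_\mu(\gamma^k)-\theta_\mu(\bar\gamma)\Big|\le C\Delta(\eps).
\]
\end{theorem}

The proof places the deviations $\gamma^k-\bar\gamma$ at the vertices of a graph of degree at most eight. It then writes each deviation as the net inflow of a function-valued flow. Splitting a deviation into at most eight pieces costs a bounded number of second differences. The pieces cancel in pairs, because what enters one vertex leaves another. The work lies in finding a flow that respects both the density bound and the CDF error bound.

\begin{remark}[Failure for $p=1$]
Take $m=1$, $\hg(y,x)=y$, and $T(F)=z\log|z|$, where $z=\int_0^1(F(y)-y)\,dy$. This is the function underlying the example of \citet{Ribe}. Its midpoint difference at $(z,z')$ is continuous and homogeneous of degree one, so it is at most $C(|z|+|z'|)$. For $p=1$ this gives $\Delta(\eps)\le C\eps$. Also $\omega_n(\eps)\to0$ by uniform continuity.

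Let $\eps\le1/3$, $N=\lceil1/\eps\rceil$, and $H(y)=(1-1/B)\min(y,1-y)$. Apply Lemma~\ref{lem:mix} to one copy of $y+H$ and $N-1$ copies of $y-H/(N-1)$. For every $n$,
\[
R_n(\eps)\ge\frac{\|H\|_1\log(N-1)}{2N}\ge c\,\eps\log(1/\eps).
\]
Hence Theorem~\ref{thm:main} does not extend to $p=1$.
\end{remark}

\section{The Minimax Risk in Applications}\label{sec:app}

\subsection{Conditional \texorpdfstring{$L$}{L}-functionals}

In Example~\ref{ex:L}, define $r\in[1,\infty]$ by $1/r+2/p=1$, and set
\[
\cK(\eps)=\inf_{\Psi\in C^2[0,1]}\big\{\|\Phi-\Psi\|_1+\eps^2\|\Psi''\|_r\big\}.
\]
This is the Peetre $K$-functional of $\Phi$ between $L^1$ and $W^{2,r}$. It depends only on the weights, $p$, and $\eps$. For $\Psi\in C^2[0,1]$, let $\widehat\theta_\Psi$ be the sample average of
\begin{equation}\label{eq:score}
\xi_\Psi(W,\hg)=\int_0^1\Big[\Phi(\hg(y,X))+\Psi'(\hg(y,X))\big\{\ind\{Y\le y\}-\hg(y,X)\big\}\Big]dy.
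\end{equation}
When $\Psi=\Phi$, this is the density-free score of \citet{CLT}. Using a smoothed $\Psi$ makes the score available for all weights, including point masses.

\begin{theorem}[Conditional $L$-functionals]\label{thm:L}
Under Assumption~\ref{ass}, for every finite signed measure $K$, we have $\Delta(\eps)\asymp\cK(\eps)$ and
\[
c\,\cK(\eps)\le R_n(\eps)\le C\big\{\cK(\eps)+\|K\|n^{-1/2}\big\}.
\]
The upper bound is attained by $\widehat\theta_\Psi$ whenever $\Psi$ minimizes
\[
\|\Phi-\Psi\|_1+\eps^2\|\Psi''\|_r+n^{-1/2}\|\Psi'\|_1
\]
within a factor of two.
\end{theorem}

The constants do not depend on $K$. The lower bound holds at every pilot allowed by Assumption~\ref{ass}, and the estimator does not use $\mu$.

\begin{corollary}[Required first-step rates]\label{cor}
Fix $K$ and maintain Assumption~\ref{ass}. Constants here may depend on $K$, and $p/(p+1)=1$ when $p=\infty$.
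\begin{enumerate}
\item[(i)] $R_n(n^{-1/4})=O(n^{-1/2})$ if and only if $K$ has a density that is Lipschitz (for $p=2$), belongs to $W^{1,r}$ (for $2<p<\infty$), or has bounded variation (for $p=\infty$).
\item[(ii)] Unless $K$ is a multiple of Lebesgue measure, $\cK(\eps)\ge c\eps^2$.
\item[(iii)] If $K$ has a piecewise Lipschitz density with finitely many jumps in $(0,1)$, and at least one, then $\cK(\eps)\asymp\eps^{2p/(p+1)}$.
\item[(iv)] If $K$ is a unit point mass, then $\cK(\eps)\asymp\eps^{p/(p+1)}$.
\end{enumerate}
\end{corollary}

\begin{table}[ht]
\centering
\caption{Unavoidable bias and the pilot rate needed for root-$n$ estimation}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Mean-square error}&\multicolumn{2}{c}{Uniform error}\\
\cmidrule(lr){2-3}\cmidrule(l){4-5}
Conditional functional&Bias&Pilot rate&Bias&Pilot rate\\
\midrule
Mean&$0$&none&$0$&none\\
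Gini welfare&$\eps^2$&$n^{-1/4}$&$\eps^2$&$n^{-1/4}$\\
Expected shortfall, trimmed mean&$\eps^{4/3}$&$n^{-3/8}$&$\eps^2$&$n^{-1/4}$\\
Rank-rank slope&$\eps$&$n^{-1/2}$&$\eps$&$n^{-1/2}$\\
Quantile&$\eps^{2/3}$&$n^{-3/4}$&$\eps$&$n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} collects these rates, together with the rank-rank result below. Each pilot rate is necessary and sufficient in the model $\mathcal P(\eps)$. The two norms give different answers for expected shortfall. A mean-square guarantee allows the error to concentrate near the cutoff quantile, where all the curvature of that functional lies.

\begin{remark}[Smooth densities]
The exponents in Table~\ref{tab} refer to densities that are only bounded. For expected shortfall, however, the mean-square $n^{-1/4}$ rule also fails if $k$ derivatives of the density in $y$ are bounded, for any fixed $k$. Take $\hg(y,x)=y$ and $\Phi(u)=(\tau-u)_+/\tau$. Consider the CDFs $y\pm a\chi((y-\tau)/w)$, where $\chi$ is a smooth bump equal to one near zero and $a=cw^{k+1}$ with $c$ small. Their midpoint difference is $a^2/(2\tau)$, and their squared $L^2$ error is of order $a^2w$. The proof of Lemma~\ref{lem:mix} preserves restrictions imposed separately at each $x$. The risk is therefore at least of order $\eps^{2-2/(2k+3)}$.
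\end{remark}

\subsection{Conditional rank-rank regression}

The conditional-measure representers of \citet{EG} for Example~\ref{ex:rank} are
$\alpha_1(y,x)=\E[\gamma_2(Y_2,X)\ind\{y\le Y_1\}\mid X=x]$
and its counterpart $\alpha_2$ with the coordinates exchanged.

\begin{proposition}[Rank-rank regression]\label{prop:rank}
In Example~\ref{ex:rank}, under Assumption~\ref{ass} with $\eps_1=\eps_2=\eps$,
\[
c\,\eps\le R_n(\eps)\le C(\eps+n^{-1/2}),
\]
and the plug-in estimator attains the upper bound. The lower bound persists if the joint CDF $\gamma$ and the representers $\alpha_1,\alpha_2$ must all lie uniformly within $\eps$ of their values under the pilot.
\end{proposition}

Thus no estimator has a remainder bounded by products of CDF errors and conditional-measure representer errors. Rates for these four nuisance functions cannot replace the separate interaction condition of \citet{EG} through a product rule.

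\section{Asymptotic Theory}\label{sec:asy}

We now allow the pilot to be estimated from the same sample. Split the data into a fixed number $L\ge2$ of folds with sizes proportional to $n$, and let $\hg_{-\ell}$ be trained outside fold $\ell$. Let $\widehat\theta$ be the average of the scores $\xi_{\Psi_n}(W_i,\hg_{-\ell})$, where $\ell$ is the fold containing $i$. For $K(ds)=\psi(s)\,ds$, the oracle score of \citet{EG} is $\xi_0-\theta(P_0)$, where
\[
\xi_0(W)=\int_0^1\Big[\Phi(\gamma_0(y,X))-\psi(\gamma_0(y,X))\big\{\ind\{Y\le y\}-\gamma_0(y,X)\big\}\Big]dy.
\]

\begin{proposition}[Asymptotic normality]\label{prop:clt}
In Example~\ref{ex:L}, let $K$ have an integrable density $\psi$, and let $2\le p\le\infty$. Suppose that the covariate density of the fixed law $P_0$, and the conditional densities of $\gamma_0$ and of every $\hg_{-\ell}$, lie in $[1/B,B]$. Suppose also that
\[
\|\hg_{-\ell}-\gamma_0\|_p=O_P(\eps_n),\qquad n^{-1/2}\le\eps_n\to0,\qquad\sqrt n\,\cK(\eps_n)\to0.
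\]
Choose $\Psi_n$ with $\|\Phi-\Psi_n\|_1+\eps_n^2\|\Psi_n''\|_r=o(n^{-1/2})$. Then
\[
\sqrt n\{\widehat\theta-\theta(P_0)\}=\frac1{\sqrt n}\sum_{i=1}^n\{\xi_0(W_i)-\theta(P_0)\}+o_P(1)\rightsquigarrow N(0,\operatorname{Var}\xi_0),
\]
and the sample variance of the scores converges in probability to $\operatorname{Var}\xi_0$.
\end{proposition}

The condition on $\cK$ is the little-$o$ version of the necessary condition in Theorem~\ref{thm:L}. For expected shortfall it is satisfied by a root-mean-square CDF error of $o_P(n^{-3/8})$.

\section{Conclusions}

With bounded densities, atomless covariates, and an $L^p$ guarantee on the CDF pilot for $2\le p\le\infty$, the cost of nonlinearity is the second difference of the target. This holds for the average of every bounded functional. For $L$-functionals it reduces to a one-dimensional approximation problem for the weights, whose solution also supplies the correction.

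The general theorem establishes the existence of an optimal correction but gives no efficient algorithm for computing it. It also leaves open the range $1<p<2$ and models without two-sided density bounds.

\begin{thebibliography}{99}\small

\bibitem[Balakrishnan et al.(2023)]{BKW}
Balakrishnan, S., E.~H. Kennedy, and L.~Wasserman (2023): ``The Fundamental Limits of Structure-Agnostic Functional Estimation,'' arXiv:2305.04116.

\bibitem[Brudnyi and Kalton(2000)]{BK}
Brudnyi, Y.~A., and N.~J. Kalton (2000): ``Polynomial Approximation on Convex Subsets of $\mathbb R^n$,'' \emph{Constructive Approximation}, 16, 161--199.

\bibitem[Burkholder(1966)]{Bur}
Burkholder, D.~L. (1966): ``Martingale Transforms,'' \emph{Annals of Mathematical Statistics}, 37, 1494--1504.

\bibitem[Chernozhukov et al.(2025)]{CRRR}
Chernozhukov, V., I.~Fern\'andez-Val, J.~Meier, A.~van Vuuren, and F.~Vella (2025): ``Conditional Rank-Rank Regression,'' arXiv:2407.06387.

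\bibitem[Chetverikov et al.(2025)]{CLT}
Chetverikov, D., Y.~Liu, and A.~Tsyvinski (2025): ``Weighted-Average Quantile Regression,'' \emph{Journal of Econometrics}, 252, 106115.

\bibitem[DeVore and Lorentz(1993)]{DVL}
DeVore, R.~A., and G.~G. Lorentz (1993): \emph{Constructive Approximation}, Springer.

\bibitem[Donoho and Liu(1991)]{DL}
Donoho, D.~L., and R.~C. Liu (1991): ``Geometrizing Rates of Convergence, II,'' \emph{Annals of Statistics}, 19, 633--667.

\bibitem[Dudley(1994)]{Dud}
Dudley, R.~M. (1994): ``The Order of the Remainder in Derivatives of Composition and Inverse Operators for $p$-Variation Norms,'' \emph{Annals of Statistics}, 22, 1--20.

\bibitem[Escanciano and Gazzei(2026)]{EG}
Escanciano, J.~C., and G.~Gazzei (2026): ``Debiasing Functionals of Conditional Distributions,'' arXiv:2610.38529.

\bibitem[Fan(1953)]{Fan}
Fan, K. (1953): ``Minimax Theorems,'' \emph{Proceedings of the National Academy of Sciences}, 39, 42--47.

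\bibitem[Gu et al.(2026)]{GYCF}
Gu, Y., Q.~Yin, T.~Cai, and J.~Fan (2026): ``Optimally Taming Biases in Black-Box Models for Efficient Semiparametric Estimation,'' arXiv:2606.06368.

\bibitem[Hoory et al.(2006)]{HLW}
Hoory, S., N.~Linial, and A.~Wigderson (2006): ``Expander Graphs and Their Applications,'' \emph{Bulletin of the American Mathematical Society}, 43, 439--561.

\bibitem[Jin and Syrgkanis(2025)]{JS}
Jin, J., and V.~Syrgkanis (2025): ``Sharp Structure-Agnostic Lower Bounds for General Linear Functional Estimation,'' arXiv:2512.17341.

\bibitem[Juditsky and Nemirovski(2009)]{JN}
Juditsky, A.~B., and A.~S. Nemirovski (2009): ``Nonparametric Estimation by Convex Programming,'' \emph{Annals of Statistics}, 37, 2278--2300.

\bibitem[Kalton and Roberts(1983)]{KR}
Kalton, N.~J., and J.~W. Roberts (1983): ``Uniformly Exhaustive Submeasures and Nearly Additive Set Functions,'' \emph{Transactions of the American Mathematical Society}, 278, 803--816.

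\bibitem[Kislyakov and Kruglyak(2013)]{KK}
Kislyakov, S., and N.~Kruglyak (2013): \emph{Extremal Problems in Interpolation Theory, Whitney--Besicovitch Coverings, and Singular Integrals}, Birkh\"auser.

\bibitem[Polyanskiy and Wu(2019)]{PW}
Polyanskiy, Y., and Y.~Wu (2019): ``Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens,'' arXiv:1902.05616.

\bibitem[Ribe(1979)]{Ribe}
Ribe, M. (1979): ``Examples for the Nonlocally Convex Three Space Problem,'' \emph{Proceedings of the American Mathematical Society}, 73, 351--355.

\bibitem[Schoenberg(1938)]{Sch}
Schoenberg, I.~J. (1938): ``Metric Spaces and Positive Definite Functions,'' \emph{Transactions of the American Mathematical Society}, 44, 522--536.

\end{thebibliography}

\appendix

\section{Proofs of the General Results}

Throughout, $\kappa=1/b-1/B\in(0,1)$. Adding a number in $[-\kappa,\kappa]$ to a number in $[1/b,b]$ gives a number in $[1/B,B]$. We abbreviate $\Delta=\Delta(\eps)$ and $\omega_n=\omega_n(\eps)$.

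We use four published facts.
\begin{enumerate}
\item[(F1)] If $N$ is a perfect square, there is an $8$-regular multigraph on $N$ vertices whose second adjacency eigenvalue is at most $5\sqrt2$ \citep[Section~8]{HLW}.
\item[(F2)] Call a matrix $(d_{ij})$ \emph{Hilbertian} if $d_{ij}=\|z_i-z_j\|^2$ for some points $z_i$ of a Hilbert space. If $(d_{ij})$ is Hilbertian, so are $(1-e^{-d_{ij}})$ and $(d_{ij}^{\,a})$ for $0<a\le1$ \citep{Sch}. Convergent nonnegative combinations of Hilbertian matrices are Hilbertian.
\item[(F3)] For $1<q<\infty$, the $L^q$ norm of a mean-zero function on an interval is equivalent to the $L^q$ norm of its dyadic martingale square function \citep{Bur}.
\item[(F4)] Suppose a real function is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set. Then the maximum over the first and the infimum over the second commute \citep{Fan}. We apply this with the weak topology of $L^2$.
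\end{enumerate}

\subsection{Mixtures}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Consider the finitely many atomless signed measures $\mu$, $T(x,\gamma^k(\cdot,x))\mu(dx)$ and, if $p<\infty$, $\|(\gamma^k_s-\hg_s)(\cdot,x)\|_p^p\,\mu(dx)$. By Lyapunov's convexity theorem, for any $M$ we can partition $\mathcal X$ into sets $A_{jl}$, with $j\le M$ and $l\le N$, each carrying the fraction $1/(MN)$ of every one of these measures.

Draw independent uniform shifts $\sigma_1,\ldots,\sigma_M$ modulo $N$, and put $\gamma^\sigma=\gamma^{l+\sigma_j}$ on $A_{jl}$. For every $\sigma$,
\[
\gamma^\sigma\in\cG(\eps),\qquad\theta_\mu(\gamma^\sigma)=\frac1N\sum_k\theta_\mu(\gamma^k).
\]
By convexity, $\bar\gamma\in\cG(\eps)$ as well. Take $P_X=\mu$. With probability at least $1-n^2/M$, the covariates fall in distinct blocks $\bigcup_lA_{jl}$. Given such covariates, the outcomes have the same law under the mixture over $\sigma$ as under $\bar\gamma$. The sum of the mean absolute errors under these two laws is therefore at least $1-n^2/M$ times the gap between their targets. Let $M\to\infty$.
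\end{proof}

\subsection{Flows on expanders}

Take the graph in (F1), delete its loops, and orient its edges. There are at most $4N$ edges. For an edge $e$ from $i$ to $j$, put $\nabla_ez=z_j-z_i$. Let $\dv$ be the adjoint of $\nabla$, so that $(\dv g)_i$ is the inflow minus the outflow at $i$. The spectral gap exceeds $1/2$. Hence every Hilbertian matrix satisfies
\begin{equation}\label{eq:poinc}
\frac1N\sum_{i,j}d_{ij}\le4\sum_{e=(i,j)}d_{ij}.
\end{equation}

For functions $u$ and $g_e$ on $[0,1]$, write $U$ and $G_e$ for their primitives vanishing at zero. For $2\le p<\infty$, let $q=p/(p-1)\in(1,2]$. For Lipschitz $\alpha$ on $[0,1]$, define
\begin{equation}\label{eq:M}
\begin{aligned}
M(\alpha)&=\sup\Big\{\int\alpha u-\tfrac1p\|U\|_p^p:\ |u|\le1,\ \int u=0\Big\}\\
&=\inf_{\beta\in W^{1,q}}\Big\{\|\alpha-\beta\|_1+\tfrac1q\|\beta'\|_q^q\Big\}.
\end{aligned}
\end{equation}
The second equality is (F4) applied to $\int(\alpha-\beta)u+\|\beta'\|_q^q/q$ over $|u|\le1$. Indeed, the infimum over $\beta$ is $-\infty$ unless $\int u=0$. In that case $-\int\beta u=\int\beta'U$, and the infimum is $\int\alpha u-\|U\|_p^p/p$.

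\begin{lemma}[Poincar\'e inequality]\label{lem:poinc}
For $2\le p<\infty$ there is a constant $C_0$, depending only on $p$, such that all Lipschitz $\alpha_1,\ldots,\alpha_N$ satisfy
\[
\frac1N\sum_{i,j}M(\alpha_i-\alpha_j)\le C_0\sum_eM(\nabla_e\alpha).
\]
\end{lemma}

\begin{proof}
We construct a functional $Q\asymp M$ to which \eqref{eq:poinc} applies.

\emph{Step 1: definition of $Q$.} Extend a continuous function $\alpha$ on $[0,1]$ to an even $2$-periodic function. For $\tau\in[0,2]$ and $j\in\mathbb Z$, let $\ell_j\alpha$ be its piecewise linear interpolant on the grid $\tau+2^{-j}\mathbb Z$. Put $R_j=\alpha-\ell_j\alpha$, and let $D_j(y)$ be the value of $R_j$ at the midpoint of the level-$j$ cell containing $y$.

On each such cell, $\ell_{j+1}\alpha-\ell_j\alpha$ is $D_j$ times a tent function of height one. We also have $\ell_j\alpha\equiv\alpha(\tau)$ for $j\le-1$. Set $t_j=2^{-jp}$, so that $(2^jt_j)^q=t_j$. Define
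\begin{gather*}
S_\alpha(y,\tau)^2=\sum_{j\in\mathbb Z}4^j\big\{\min(|D_j(y)|,t_j)^2+\min(|R_j(y)|,t_j)^2\big\},\\
Q(\alpha)=\int_0^2\int_\tau^{\tau+2}S_\alpha(y,\tau)^q\,dy\,d\tau.
\end{gather*}
The series converges, and $S_{\alpha+\beta}\le S_\alpha+S_\beta$.

\emph{Step 2: $Q(\alpha)\lesssim\|\alpha\|_1$.} Since $q\le2$,
\[
S_\alpha^q\le\sum_j2^{jq}\big\{\min(|D_j|,t_j)^q+\min(|R_j|,t_j)^q\big\}.
\]
Each of $|D_j(y)|$ and $|R_j(y)|$ is at most a sum of three values of $|\alpha|$. These values are taken at $y$, at the endpoints of its cell, or at the midpoint. For fixed $y-\tau$, each of these points runs over a full period as $\tau$ does. Therefore
\[
Q(\alpha)\lesssim\int_0^2\sum_j2^{jq}\min(|\alpha(z)|,t_j)^q\,dz.
\]
For $a>0$, splitting the sum at $t_j=a$ gives two geometric series, and
\[
\sum_j2^{jq}\min(a,t_j)^q\lesssim a^{q-q/p}+a=2a.
\]

\emph{Step 3: $Q(\beta)\lesssim\|\beta'\|_q^q$.} For $\beta\in W^{1,q}$, telescoping gives $|R_j|\le\sum_{k\ge j}|D_k|$. Young's convolution inequality then yields
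\[
\sum_j4^jR_j^2\le4\sum_j4^jD_j^2.
\]
The functions $(\ell_{j+1}\beta-\ell_j\beta)'$, $j\ge-1$, are the dyadic martingale differences of $\beta'$ on $[\tau,\tau+2]$. Their absolute values are $2^{j+1}|D_j|$. The claim follows from (F3). Steps 2 and 3, subadditivity of $S$, and \eqref{eq:M} show that $Q\lesssim M$.

\emph{Step 4: $M\lesssim Q$.} Fix $\tau$ and a Lipschitz $\alpha$, and keep only the small tents:
\[
\beta=\alpha(\tau)+\sum_{j\ge-1}\ind\{|D_j|\le t_j\}(\ell_{j+1}\alpha-\ell_j\alpha).
\]
The series converges uniformly. By (F3), $\beta$ is a periodic $W^{1,q}$ function with $\int|\beta'|^q\lesssim\int S_\alpha^q$, both integrals being over one period.

For a given $y$, let $j$ be the least integer with $\max(|D_j(y)|,|R_j(y)|)>t_j$. Such integers are bounded below because $t_j\to\infty$ as $j\to-\infty$. If there is none, then $\beta(y)=\alpha(y)$. Otherwise all tents of level less than $j$ are kept at $y$, and
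\[
|\alpha(y)-\beta(y)|\le|R_{j-1}(y)|+\sum_{k\ge j-1}t_k\le3t_{j-1}=3\cdot2^p(2^jt_j)^q\le3\cdot2^pS_\alpha(y,\tau)^q.
\]
Insert the restriction of $\beta$ to $[0,1]$ in \eqref{eq:M}, and average over $\tau$.

\emph{Step 5: conclusion.} Fix $(y,\tau)$. The maps $\alpha\mapsto D_k(y)$ and $\alpha\mapsto R_k(y)$ are linear, and $\min(z^2,t^2)\asymp t^2(1-e^{-z^2/t^2})$. By (F2), the matrix $(S_{\alpha_i-\alpha_j}(y,\tau)^2)$ is entrywise equivalent to a Hilbertian matrix. So is its entrywise power $q/2$. Apply \eqref{eq:poinc}, integrate over $(y,\tau)$, and use $Q\asymp M$.
\end{proof}

Let $\mathcal V$ be the space of $u\in L^\infty(dy\otimes\mu)$ with $\int u(y,x)\,dy=0$ for almost every $x$. Let $U_s$ be the primitive of the $s$th marginal of $u$, and put
\[
\nn u=\max\Big\{\frac{\|u\|_\infty}\kappa,\ \frac{\|U_1\|_p}{\eps_1},\ldots,\frac{\|U_m\|_p}{\eps_m}\Big\}.
\]

\begin{lemma}[Flows]\label{lem:flow}
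Suppose that $u_1,\ldots,u_N\in\mathcal V$ sum to zero. Then there are $g_e\in\mathcal V$ with $\dv g=u$ and $\sum_e\nn{g_e}\le CN\max_i\nn{u_i}$.
\end{lemma}

\begin{proof}
\emph{Step 1: numbers.} Let $z\in\mathbb R^N$ sum to zero. For $a\in\mathbb R^N$, the matrix $(|a_i-a_j|)$ is Hilbertian. Thus
\[
\sum_ia_iz_i=\frac1N\sum_{i,j}(a_i-a_j)z_i\le4\|z\|_\infty\sum_e|\nabla_ea|.
\]
By the Hahn--Banach theorem, $z=\dv g$ for some $g$ with $\|g\|_\infty\le4\|z\|_\infty$. We call this \emph{routing} $z$. The choice can be made measurable in $z$: interpolate linearly on a triangulation of the boundary of the polytope $\{\sum z_i=0,\ \|z\|_\infty\le1\}$, and extend by positive homogeneity.

\emph{Step 2: functions of one outcome.} Let $u_i$ be mean-zero functions on $[0,1]$ with $|u_i|\le1$ and $\sum_iu_i=0$. We claim that there are mean-zero $g_e$ with
\begin{equation}\label{eq:flow}
\dv g=u,\qquad|g_e|\le C,\qquad\sum_e\|G_e\|_p^p\le C\sum_i\|U_i\|_p^p.
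\end{equation}
For $p=\infty$ the last inequality means $\max_e\|G_e\|_\infty\le C\max_i\|U_i\|_\infty$.

Suppose first that $p<\infty$, and put $A=\sum_i\|U_i\|_p^p/p$. For Lipschitz $\alpha_i$, Lemma~\ref{lem:poinc} gives
\[
\sum_i\int\alpha_iu_i=\frac1N\sum_{i,j}\int(\alpha_i-\alpha_j)u_i\le A+C_0\sum_eM(\nabla_e\alpha).
\]
Equivalently, with $g$ ranging over mean-zero functions satisfying $|g_e|\le1$,
\[
\inf_\alpha\max_g\Big\{\sum_i\int\alpha_i(C_0\dv g-u)_i-\frac{C_0}p\sum_e\|G_e\|_p^p\Big\}\ge-A.
\]
By (F4), a single $g$ makes the expression in braces at least $-A$ for all $\alpha$. This forces $C_0\dv g=u$ and $C_0\sum_e\|G_e\|_p^p\le pA$. Hence $C_0g$ satisfies \eqref{eq:flow}.

Now let $p=\infty$ and $a=\max_i\|U_i\|_\infty$. We may assume $0<a\le1$. Divide $[0,1]$ into equal cells of length between $a/2$ and $a$. At each grid point route $(U_i)_i$, and interpolate the resulting flows linearly. The interpolants vanish at $0$ and $1$ and are bounded by $4a$. Their derivatives are bounded by $16$, and the divergence of these derivatives is the cell average $\bar u$ of $u$.

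Next route $u(y)-\bar u(y)$ at each $y$, and subtract cell averages from this flow. The subtraction does not change its divergence. The result is bounded by $16$ and has mean zero on each cell, so its primitive is bounded by $16a$. The sum of the two flows satisfies \eqref{eq:flow}.

\emph{Step 3: several outcomes.} For a function $v$ on $[0,1]^m$, let $v^{(s)}$ be its $s$th marginal. Put
\[
\Pi v=v-\sum_sv^{(s)}(y_s)+(m-1)\int v.
\]
Then $\Pi$ is a projection onto the functions with zero marginals, and its $L^\infty$ norm is at most $2m$. For mean-zero $u_i$, write $u_i=\sum_su_i^{(s)}+\Pi u_i$. Treat each family $(u_i^{(s)})_i$ by Step 2. Route $(\Pi u_i)_i$ pointwise and apply $\Pi$ to that flow. The sum of these $m+1$ flows has divergence $u$ and is bounded by $C\max_i\|u_i\|_\infty$. For each $s$, its $s$th marginal satisfies the last inequality of \eqref{eq:flow}.

\emph{Step 4: covariates.} By scaling, suppose $\nn{u_i}\le1$. Replace $u_i$ by its conditional expectation in $x$ given a finite partition of $\mathcal X$. This does not increase $\nn{u_i}$. Applying Step 3 on each cell gives flows in $\mathcal V$ with
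\[
\|g_e\|_\infty\le C\kappa,\qquad\sum_e\|G_{e,s}\|_p^p\le CN\eps_s^p.
\]
For $p=\infty$ the second bound reads $\|G_{e,s}\|_\infty\le C\eps_s$. These constraints define a closed, bounded, convex subset of $L^2$, which is weakly compact. Along a generating sequence of refining partitions, the conditional expectations converge to $u_i$ in $L^2$. A weak limit of the flows therefore has divergence $u$. H\"older's inequality gives $\sum_e\nn{g_e}\le CN$.
\end{proof}

\subsection{Stability and the risk bound}

Let $\cU=\{f-\widehat f:\ f\text{ is the density of some }\gamma\in\cG(\eps)\}$. This convex set contains the unit ball of $\nn\cdot$ and lies in the ball of radius $B/\kappa$. For $u=f-\widehat f$, put $\vartheta(u)=\theta_\mu(\gamma)-\theta_\mu(\hg)$.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
On a segment of $\cU$ parametrized by $[0,1]$, let $\varphi$ be the difference between $\vartheta$ and its chord. It is bounded and vanishes at both ends. For $t\le1/2$ we have $|\varphi(t)|\le|\varphi(2t)|/2+\Delta$, and a symmetric bound holds for $t\ge1/2$. Hence $\sup|\varphi|\le2\Delta$.

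Define $\Lambda$ on $\mathcal V$ by $\Lambda(0)=0$ and
\[
\Lambda(u)=\frac{\nn u}2\Big\{\vartheta\Big(\frac u{\nn u}\Big)-\vartheta\Big(-\frac u{\nn u}\Big)\Big\}.
\]
Then $\Lambda(tu)=t\Lambda(u)$ for all real $t$. Since $\vartheta(0)=0$, we have $|\vartheta(v)+\vartheta(-v)|\le2\Delta$ on the unit ball. Together with the chord bound on the ray through $u$, this gives
\begin{equation}\label{eq:close}
|\Lambda(u)-\vartheta(u)|\le3\Delta\max(1,\nn u),\qquad u\in\cU.
\end{equation}
The midpoint differences of $\Lambda$ on the unit ball are thus at most $7\Delta$. By homogeneity,
\begin{equation}\label{eq:quasi}
|\Lambda(u+v)-\Lambda(u)-\Lambda(v)|\le14\Delta(\nn u+\nn v),\qquad u,v\in\mathcal V.
\end{equation}

Let $u_1,\ldots,u_N\in\cU$ have average $\bar u$. After repeating each of them $N$ times, we may assume that their number is a perfect square. Lemma~\ref{lem:flow} gives a flow with $(\dv g)_i=u_i-\bar u$ and $\sum_e\nn{g_e}\le CN$.

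Each $(\dv g)_i$ is a sum of at most eight terms $\pm g_e$. By \eqref{eq:quasi}, $\Lambda(u_i-\bar u)$ differs from the corresponding sum of the terms $\pm\Lambda(g_e)$ by at most $C\Delta\sum_{e\ni i}\nn{g_e}$. When we sum over $i$, each $\Lambda(g_e)$ appears once with each sign. Consequently,
\[
\Big|\sum_i\Lambda(u_i-\bar u)\Big|\le C\Delta\sum_e\nn{g_e}\le CN\Delta.
\]
Finally, \eqref{eq:close} and \eqref{eq:quasi} give $|\Lambda(u_i-\bar u)-\vartheta(u_i)+\vartheta(\bar u)|\le C\Delta$ for every $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} Lemma~\ref{lem:mix} with $N=2$ gives $R_n\ge\Delta/2$. For a pair in the definition of $\omega_n$, the $n$-fold product laws have Hellinger affinity at least $(1-1/(2n))^n\ge1/2$. The integral of the minimum of their densities is then at least $1/8$. The sum of the two risks is at least $|\theta(P)-\theta(P')|/8$, so $R_n\ge\omega_n/16$.

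\emph{A separation argument.} The following step is the usual duality behind affine estimators \citep{JN,PW}. Let $\phi$ be a function on a subset of a Hilbert space. Suppose that all finite families $(u_i,v_i)_{i\le N}$ in that subset satisfy
\begin{equation}\label{eq:sep}
\frac1N\sum_i\{\phi(u_i)-\phi(v_i)\}\le a+A\|\bar u-\bar v\|_2.
\end{equation}
Then there is an $\alpha$ with $\|\alpha\|_2\le A$ and $|\phi(u)-\phi(v)-\langle\alpha,u-v\rangle|\le a$ for all $u,v$. To see this, extend \eqref{eq:sep} to all finitely supported probability measures $\nu$ on pairs, by continuity in the weights. Then apply (F4) to $\int\{\langle\alpha,u-v\rangle-\phi(u)+\phi(v)\}\,d\nu$, with $\alpha$ in the ball of radius $A$.

\emph{Choice of $\alpha$.} With $P_X=\mu$, the squared Hellinger distance between the laws indexed by $u,v\in\cU$ is at most $B\|u-v\|_2^2$. Dividing the segment between them into equal parts gives
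\begin{equation}\label{eq:chain}
|\vartheta(u)-\vartheta(v)|\le\omega_n\big(1+\sqrt{Bn}\,\|u-v\|_2\big).
\end{equation}
By Theorem~\ref{thm:stab} and \eqref{eq:chain}, $\vartheta$ satisfies \eqref{eq:sep} with $a=\omega_n+C\Delta$ and $A=\sqrt{Bn}\,\omega_n$. We obtain $\alpha\in L^2(dy\otimes\mu)$ with
\[
\|\alpha\|_2\le\sqrt{Bn}\,\omega_n,\qquad\sup_{u\in\cU}|\vartheta(u)-\langle\alpha,u\rangle|\le a.
\]

\emph{Bias.} Fix $P\in\mathcal P(\eps)$, let $u=f-\widehat f$, and put
\[
e(x)=T(x,\gamma(\cdot,x))-T(x,\hg(\cdot,x))-\int\alpha(y,x)u(y,x)\,dy.
\]
For every measurable $E\subset\mathcal X$, the function $u\ind_E(x)$ belongs to $\cU$. Hence $|\int_Ee\,d\mu|\le a$, and so $\int|e|\,d\mu\le2a$. The bias of \eqref{eq:est} is $-\int e\,dP_X$, whose absolute value is at most $2Ba$.

\emph{Sampling error.} The correction in \eqref{eq:est} has second moment at most $C\|\alpha\|_2^2$. Its sample average therefore has standard deviation at most $C\omega_n$.

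It remains to treat $t(x)=T(x,\hg(\cdot,x))$. Consider the laws with conditional CDF $\hg$ and covariate density $1+w$, where $|w|\le\kappa$ and $\int w\,d\mu=0$. As in \eqref{eq:chain}, the linear map $w\mapsto\int tw\,d\mu$ satisfies \eqref{eq:sep} with constants $\omega_n$ and $\sqrt{Bn}\,\omega_n$. Thus we can write $t=t_0+t_1+\text{constant}$, where $\int t_0\,d\mu=0$, $\|t_1\|_2\le\sqrt{Bn}\,\omega_n$, and $|\int t_0w\,d\mu|\le\omega_n$ for all such $w$.

The choice $w=\frac\kappa2(\sgn t_0-\int\sgn t_0\,d\mu)$ gives $\|t_0\|_1\le2\omega_n/\kappa$. Hence
\[
\E_P\Big|\frac1n\sum_it(X_i)-\E_Pt(X)\Big|\le2B\|t_0\|_1+\sqrt{B/n}\,\|t_1\|_2\le C\omega_n.\qedhere
\]
\end{proof}

\section{Proofs for the Applications}

\subsection{Conditional \texorpdfstring{$L$}{L}-functionals}

Let $F$ and $G$ be CDFs on $[0,1]$ with densities in $[1/B,B]$. Every $F_t=G+t(F-G)$, $0\le t\le1$, has density at least $1/B$. Composition with $F_t$ therefore multiplies Lebesgue norms by at most $B$. Write $\Phi=(\Phi-\Psi)+\Psi$, and apply H\"older's inequality to the Taylor remainder $\int_0^1(1-t)\Psi''(F_t)(F-G)^2\,dt$. This gives
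\begin{equation}\label{eq:rem}
\Big|T(F)-T(G)-\int_0^1\Psi'(G)(F-G)\,dy\Big|\le2B\|\Phi-\Psi\|_1+B\|\Psi''\|_r\|F-G\|_p^2.
\end{equation}

For the converse we use local approximation. For an interval $J\subset[0,1]$, let $\osc(J)$ be the distance in $L^1(J)$ from $\Phi$ to the affine functions.

\begin{lemma}[Local oscillations]\label{lem:osc}
There is a constant $C_1$ such that every finite family of intervals $J_j\subset[0,1]$ with disjoint interiors satisfies, for $p<\infty$,
\[
\sum_j\osc(J_j)\le C_1\Delta\Big(1+\eps^{-p}\sum_j|J_j|^{p+1}\Big).
\]
For $p=\infty$, $\sum_j\osc(J_j)\le C_1\Delta$ whenever all $|J_j|\le\eps$.
\end{lemma}

\begin{proof}
Put $\eta=1-b/B$. Let $\mathcal H(J)$ be the set of $\eta$-Lipschitz functions vanishing outside the interior of $J$. Write $L(h)=\int_0^1\Phi(u+h(u))\,du$, and let $d(J)$ be the supremum of the absolute midpoint differences of $L$ on $\mathcal H(J)$. Signed midpoint differences add over intervals with disjoint interiors. Keeping those of one sign shows that $\sum_kd(I_k)\le2d(J)$ for any such family $I_k\subset J$.

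\emph{Step 1: interior intervals.} Let $I$ be an interval whose concentric double $2I$ lies in $[0,1]$. We show that $\osc(I)\lesssim d(2I)$.

For $0<s\le\eta|I|/2$, let $k$ equal $s$ on $I$, vanish outside $2I$, and be linear in between. Let $w$ be supported on $I$, with $\int w=0$ and $|w|\le\eta/2$. Define $h$ by requiring $u\mapsto u+h(u)$ to be the inverse of $v\mapsto v+\int_0^vw$. Then $h$, $k$, and $h+k$ belong to $\mathcal H(2I)$. A change of variables gives
\[
L(h+k)-L(h)-L(k)+L(0)=\int_I\{\Phi(v+s)-\Phi(v)\}w(v)\,dv.
\]
The pairs $(h+k,0)$ and $(h,k)$ have the same midpoint, so the left side is at most $4d(2I)$. Taking the supremum over $w$ shows that $\Phi(\cdot+s)-\Phi$ is within $8d(2I)/\eta$ of a constant in $L^1(I)$. Hence
\[
\sup_{0<s\le\eta|I|/2}\int_{\{v:\,v,\,v+2s\in I\}}|\Phi(v+2s)-2\Phi(v+s)+\Phi(v)|\,dv\le\frac{16}\eta d(2I).
\]
Whitney's theorem, with the scaling property of moduli of smoothness, bounds $\osc(I)$ by the left side times a constant depending only on $\eta$ \citep[Chapters 2 and 6]{DVL}.

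\emph{Step 2: $\osc(J)\lesssim d(J)$ for every $J$.} Rescale $J$ to $[0,1]$. The intervals $I_k=(3/4)^k[1/3,2/3]$, $k\ge0$, cover $(0,2/3]$. Their doubles lie in $J$ and are disjoint when the indices differ by at least six. Step 1 thus gives $\sum_k\osc(I_k)\lesssim d(J)$.

Let $a_k$ be a best affine approximation to $\Phi$ on $I_k$. Consecutive intervals overlap in a fixed proportion. By equivalence of norms on affine functions,
\[
\int_0^{(3/4)^k}|a_{k+1}-a_k|\lesssim\osc(I_k)+\osc(I_{k+1}).
\]
On $(0,2/3]$ we have
\[
|\Phi-a_0|\le\sum_k|\Phi-a_k|\ind_{I_k}+\sum_k|a_{k+1}-a_k|\ind_{[0,(3/4)^k]}.
\]
Integrating gives $\int_0^{2/3}|\Phi-a_0|\lesssim d(J)$. The reflected argument treats $[1/3,1)$ with the same $a_0$.

\emph{Step 3: perturbing the pilot.} Choose $h_j^1,h_j^2\in\mathcal H(J_j)$ whose signed midpoint difference $\delta_j$ satisfies $|\delta_j|\ge d(J_j)/2$. Retain indices of a single sign that carry at least half of $\sum_j|\delta_j|$. Let $E\subset\mathcal X$ be measurable.

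For $x\in E$ and each retained $j$, let $\lambda_{jx}$ be the increasing affine map from the interval $\{y:\hg(y,x)\in J_j\}$ onto $J_j$. Its slope lies in $[1/b,b]$. On that interval set
\[
\gamma^i=\lambda_{jx}+h^i_j\circ\lambda_{jx},\qquad i=1,2.
\]
Everywhere else set $\gamma^i=\hg$. The densities lie in $[(1-\eta)/b,(1+\eta)b]\subset[1/B,B]$. On the $j$th interval, whose length is at most $b|J_j|$, we have $|\gamma^i-\hg|\le|J_j|$. For $p<\infty$, both CDFs therefore belong to $\cG(\eps)$ if
\[
\mu(E)=\min\Big\{1,\ \frac{\eps^p}{b\sum_j|J_j|^{p+1}}\Big\}.
\]
For $p=\infty$, take $E=\mathcal X$. At each $x\in E$, the midpoint difference of $T$ is the sum of $\delta_j/\lambda_{jx}'$ over the retained indices. Hence $\Delta\ge\mu(E)\sum_jd(J_j)/(4b)$, and Step 2 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L}]
Apply \eqref{eq:rem} with $G=\hg(\cdot,x)$ and integrate over $x$. Since $p\ge2$, the integral of $\|F-G\|_p^2$ with respect to $\mu$ is at most $\eps^2$. The linear term cancels in a midpoint difference, so $\Delta\lesssim\cK(\eps)$. The same inequality bounds the bias of $\widehat\theta_\Psi$. Moreover, $|\xi_\Psi|\le\|K\|+B\|\Psi'\|_1$. The risk of $\widehat\theta_\Psi$ is thus at most
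\[
C\big\{\|\Phi-\Psi\|_1+\eps^2\|\Psi''\|_r+n^{-1/2}(\|K\|+\|\Psi'\|_1)\big\}.
\]
As $R_n\ge\Delta/2$, all the claims follow once we construct a $\Psi$ with
\begin{equation}\label{eq:goal}
\|\Phi-\Psi\|_1+\eps^2\|\Psi''\|_r\lesssim\Delta,\qquad\|\Psi'\|_1\lesssim\|K\|.
\end{equation}
If $\Delta=0$, Lemma~\ref{lem:osc} shows that $\Phi$ is affine, and we take $\Psi=\Phi$. Suppose $\Delta>0$. We glue local affine approximations at a variable scale, following the covering method for near-minimizers of $K$-functionals \citep{KK}.

\emph{The scale.} For $p=\infty$ put $\rho\equiv\eps$. For $p<\infty$ put $\lambda=2C_1\Delta\eps^{-p}$, and call a closed interval $J\subset[0,1]$ \emph{bad} if $|J|\ge\eps$ and $\osc(J)>\lambda|J|^{p+1}$.

Vitali's covering argument gives finitely many disjoint bad intervals $J_j$ such that each bad $J$ meets some $J_j$ with $|J|\le2|J_j|$. Lemma~\ref{lem:osc} and the choice of $\lambda$ imply $\sum_j|J_j|^{p+1}\le\eps^p$. Define
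\[
\rho(u)=\max\Big\{\eps,\ \max_j\big(4|J_j|-\operatorname{dist}(u,J_j)\big)\Big\},
\]
with $\rho\equiv\eps$ if no interval is bad. This function is $1$-Lipschitz, with $\eps\le\rho\le4$ and $\|\rho\|_p\lesssim\eps$. A bad interval containing $u$ has length at most $\rho(u)$. It follows that
\begin{equation}\label{eq:good}
u\in J,\quad|J|\le\rho(u)\quad\Longrightarrow\quad\osc(J)\le\lambda(2\rho(u))^{p+1}.
\end{equation}
Indeed, if $\rho(u)<1$, enlarge $J$ to an interval of length $\min(2\rho(u),1)$, which cannot be bad. If $\rho(u)\ge1$, use $\osc([0,1])\le C_1\Delta(1+\eps^{-p})\le\lambda$.

\emph{Gluing.} Since $\int_0^1du/\rho\ge1/4$, we can choose knots $0=u_0<\cdots<u_M=1$ such that the integral of $1/\rho$ over each cell $I_i=[u_i,u_{i+1}]$ lies in $[1/16,1/8]$. Because $|(\log\rho)'|\le1/\rho$, the function $\rho$ varies by a factor of at most $e^{1/8}$ on a cell. Thus $|I_i|\asymp\rho$ on $I_i$. The union $V_i$ of the cells adjacent to $u_i$ has length at most $\rho(u_i)$.

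Let $a_i$ be a best affine approximation to $\Phi$ on $V_i$, and put $o_i=\osc(V_i)+\osc(V_{i+1})$. Fix a smooth $\chi:[0,1]\to[0,1]$ that equals zero near $0$ and one near $1$. On $I_i$ define
\[
\Psi(u)=a_i(u)+\chi\Big(\frac{u-u_i}{|I_i|}\Big)\{a_{i+1}(u)-a_i(u)\}.
\]
Then $\Psi$ is smooth. Since $\int_{I_i}|a_{i+1}-a_i|\le o_i$, equivalence of norms on affine functions gives
\[
\int_{I_i}|\Phi-\Psi|\le o_i,\qquad\sup_{I_i}|\Psi''|\lesssim\frac{o_i}{|I_i|^3}.
\]

For $p<\infty$, \eqref{eq:good} yields $o_i\lesssim\lambda|I_i|^{p+1}$. Therefore
\[
\|\Phi-\Psi\|_1\lesssim\lambda\|\rho\|_p^p\lesssim\Delta,\qquad
\|\Psi''\|_r\lesssim\lambda\|\rho^{p-2}\|_r\lesssim\lambda\eps^{p-2}\lesssim\Delta\eps^{-2}.
\]
For $p=\infty$, apply Lemma~\ref{lem:osc} separately to the $V_i$ with even and with odd indices. This gives $\sum_io_i\lesssim\Delta$, and hence the same two bounds with $r=1$.

Finally, let $v_i=|K|(V_i\cup V_{i+1})$. On that union, $\Phi$ is within $v_i$ of a constant. On $I_i$, both $a_i$ and $a_{i+1}$ are then within $Cv_i$ of the same constant, and their slopes are at most $Cv_i/|I_i|$ in absolute value. Thus $\int_{I_i}|\Psi'|\lesssim v_i$. The unions have bounded overlap, so summing proves \eqref{eq:goal}.
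\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:L}, the risk condition in (i) is equivalent to $\cK(n^{-1/4})=O(n^{-1/2})$. If this holds, there are $\Psi_n\to\Phi$ in $L^1$ with $\|\Psi_n''\|_r$ bounded. By weak-star compactness, the distribution $\Phi''$ belongs to $L^r$ if $r>1$, and is a finite measure if $r=1$. Conversely, such a $\Phi$ is an $L^1$ limit of smooth functions with bounded $\|\Psi''\|_r$, so $\cK(\eps)=O(\eps^2)$. Since $\Phi'=-K$, this proves (i).

For (ii), note that $\cK(\eps)\ge\eps^2\cK(1)$, and that $\cK(1)=0$ forces $\Phi''=0$.

For (iii) and (iv), put $\nu=1$ and $\nu=0$, respectively. It suffices to consider small $\eps$. Let $w=\eps^{p/(p+1)}$. Smoothing the kinks or the jump of $\Phi$ at scale $w$ gives
\[
\|\Phi-\Psi\|_1\lesssim w^{\nu+1},\qquad\|\Psi''\|_r\lesssim w^{\nu-2+1/r}.
\]
Since $\eps^2=w^{2+2/p}$, we obtain $\cK(\eps)\lesssim w^{\nu+1}$. The interval $J$ of length $w$ centered at a singularity has $\osc(J)\gtrsim w^{\nu+1}$. Lemma~\ref{lem:osc} and Theorem~\ref{thm:L} give $\osc(J)\lesssim\Delta\lesssim\cK(\eps)$.
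\end{proof}

\subsection{Rank-rank regression}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
The plug-in estimator averages the bounded variables $12\hg_1(Y_1,X)\hg_2(Y_2,X)-3$. Its bias is at most $24B^2\eps$, which proves the upper bound.

The lower bound uses the oscillations that obstruct Fr\'echet differentiability of rank functionals in the uniform norm; see \citet{Dud} for related remainder bounds. Let $k=\lceil1/\eps\rceil$, and consider the densities $\widehat f\pm u$, where
\[
u(y_1,y_2)=\frac\kappa2\big\{\cos(2\pi ky_1)+\sin(2\pi ky_1)\sgn(y_2-\tfrac12)\big\}.
\]
The marginal primitives are $U_1(y_1)=\kappa\sin(2\pi ky_1)/(4\pi k)$ and $U_2=0$. The joint CDF changes by at most $\kappa/(2\pi k)\le\eps/4$.

Each representer changes by at most four times this amount. To see this, write $\alpha_1(y,x)=\int P(Y_1\ge y,Y_2\ge t\mid X=x)\,\gamma_2(dt,x)$. The probability changes by at most three times the uniform CDF error. It is also monotone in $t$ with values in $[0,1]$, so changing $\gamma_2$ contributes at most one more multiple. The argument for $\alpha_2$ is the same.

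At each $x$, the midpoint difference of $T$ equals
\[
12\iint U_1(y_1)\hg_2(y_2,x)u(y)\,dy
=\frac{3\kappa^2}{4\pi k}\int_0^1\hg_2(t,x)\sgn(t-\tfrac12)\,dt\ge\frac{3\kappa^2}{16\pi bk}.
\]
Apply Lemma~\ref{lem:mix}. Every law used in its proof has conditional density $\widehat f$ or $\widehat f\pm u$ at each $x$, and so satisfies the additional restrictions.
\end{proof}

\subsection{Asymptotic normality}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Compare $\Psi_n'$ and $\Phi'=-\psi$ with their difference quotients of step $\eps_n$. Use forward differences on $[0,1/2]$ and backward differences on $[1/2,1]$. The quotients of $\Phi$ converge to $-\psi$ in $L^1$. Since $\eps_n\ge n^{-1/2}$,
\[
\|\Psi_n'+\psi\|_1\le2\eps_n\|\Psi_n''\|_1+4\eps_n^{-1}\|\Phi-\Psi_n\|_1+o(1)\to0.
\]
Fix a fold, and write $F=\gamma_0(\cdot,X)$ and $G=\hg_{-\ell}(\cdot,X)$. The density bounds give
\[
|\xi_{\Psi_n}(W,\hg_{-\ell})-\xi_0(W)|\le B\|\Psi_n'+\psi\|_1+\|\psi\circ G-\psi\circ F\|_1+2B\|\psi\|_1\|G-F\|_\infty.
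\]
The right side is bounded. Approximating $\psi$ in $L^1$ by continuous functions shows that its middle term tends to zero with $\|G-F\|_\infty$. That distance tends to zero in probability, because both CDFs are $B$-Lipschitz and their $L^p$ distance tends to zero in probability. Hence the conditional mean square of the score difference, given the training sample, is $o_P(1)$.

By \eqref{eq:rem}, its conditional mean is bounded in absolute value by
\[
C\|\Phi-\Psi_n\|_1+C\|\Psi_n''\|_r\|\hg_{-\ell}-\gamma_0\|_p^2=o_P(n^{-1/2}).
\]
Conditional Chebyshev's inequality on each of the finitely many folds gives the expansion. Since $\xi_0$ is bounded, the central limit theorem applies. By conditional Markov's inequality, the sample mean square of the score differences is $o_P(1)$. The sample variance of the scores therefore has the same limit as that of $\xi_0$.
\end{proof}

\end{document}
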